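# Streaming k-means on Well-Clusterable Data: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku (SODA 2011) showed that one pass suffices to approximate $k$-means on $\sigma$-separable data within a factor $1+O(\varepsilon)+O(\sigma^2)$. Their algorithm stores $O(k\varepsilon^{-1}\log n)$ points for a guarantee in expectation, and $O(k\varepsilon^{-1}\log^2 n)$ points for a guarantee with high probability.

We prove this theorem from four short lemmas. Two changes to the algorithm make this possible. The facility cost is read off from the cost of the current clustering, so no lower bound on the optimum is maintained. The output consists of exact centers of mass, so no samples are kept and no ball $k$-means step is run. The conclusion is also slightly stronger: the factor is $1+O(\sigma^2)$, both in expectation and with high probability, using $O(k\log n)$ points and the same running time.

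## 1 Introduction

In streaming $k$-means, $n$ points of $\mathbb{R}^d$ are presented once, in arbitrary order. Using little memory, we must output $k$ centers so that the sum of squared distances from the points to their nearest centers is small. Following Ostrovsky, Rabani, Schulman, and Swamy [16], the input is called $\sigma$-separable if its optimal cost with $k$ centers is at most $\sigma^2$ times its optimal cost with $k-1$ centers.

The main result of Braverman et al. [4] is that such inputs can be clustered almost optimally in one pass. We give a simpler proof (Theorem 2.1), with the bounds shown in Table 1. The algorithm is not told $\sigma$. Since every input is $1$-separable, it is also a constant approximation on arbitrary inputs.

| Result | Approximation | Space (points) | Runtime | Guarantee |
|---|---|---|---|---|
| [4] | $1+O(\varepsilon)+O(\sigma^2)$ | $O(k\varepsilon^{-1}\log n)$ | $O_d(nk\log n)$ | expectation |
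| [4] | $1+O(\varepsilon)+O(\sigma^2)$ | $O(k\varepsilon^{-1}\log^2 n)$ | $O_d(nk\log n)$ | probability $1-1/n$ |
| Theorem 2.1 | $1+O(\sigma^2)$ | $O(k\log n)$ | $O(nkd\log n)$ | both |

*Table 1: One-pass algorithms for $\sigma$-separable $k$-means.*

The only outside ingredient is an offline constant approximation, called once after the stream ends. The algorithm of [4] makes the same call.

### 1.1 Related Work

Charikar, O'Callaghan, and Panigrahy [6] built a streaming $k$-median algorithm from Meyerson's online facility location rule [15]. It runs in phases. Each phase raises a guessed lower bound on the optimum and feeds the old facilities back into the rule as weighted points. Braverman et al. [4] sharpened this scheme and extended it to $k$-means. To reach a factor near one, they added a ball $k$-means step on random samples of the clusters.

The closest simplification we know of is by Shindler, Wong, and Meyerson [17]. They streamline the constant-factor stage and move facilities to centers of mass between phases. They keep the geometrically increasing facility cost, the randomized reclustering of old facilities, and the ball $k$-means step. For $k$-median, Braverman, Lang, Levin, and Rudoy [3] cut the stream into segments and summarize older segments more coarsely than recent ones, an idea related to our treatment of old phases.

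Streaming coresets [2, 9], followed by an offline algorithm for separable data, offer another route. Their resource bounds are better than ours in some regimes, and the space in [9] is independent of $n$. Their proofs need considerably more machinery, and [2] uses [4] as a subroutine.

### 1.2 High Level Ideas

We maintain a partition of the points read so far into $O(m)$ blocks, where $m=\Theta(k\log n)$. Suppose the partition has cost $L$ when a phase begins. The phase runs Meyerson's rule on new points only, with facility cost $L/m$, until it has spent about $L$. It then roughly halves the number of blocks by deterministic merging.

Whatever the coins do, the phase leaves a partition of cost $O(L+OPT)$. This loss could compound over many phases. However, once $L\ge 60\,OPT$, the budget is so generous that the phase almost certainly reaches the end of the stream. The cost therefore stops growing at $O(OPT)$.

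At the end we merge down to $k$ blocks and return their centers of mass. On separable data, each block of a constant-factor partition differs from an optimal cluster in an $O(\sigma^2)$ fraction of that cluster's size. By Cauchy–Schwarz, its center of mass is already accurate enough.

### 1.3 Our Techniques vs. Prior Work

The proof in [4] follows each point through its representatives in all phases, and tunes several constants against one another so that the errors form a convergent series. It then modifies the algorithm to bound the number of phases. Here one recurrence replaces the series, and every phase but the last automatically reads at least $m$ points.

The second half of [4] maintains samples under merging, analyzes sample means, compares balls with clusters, and takes medians of means for the high-probability bound. All of this (Sections 4 and 5 and Appendices A–C of [4]) is replaced by the deterministic Lemma 4.1.

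Our contribution is the self-stopping choice of facility cost, together with the observation that exact centers of mass need no correction. The remaining tools are adapted from earlier work:

- Storing a block by its moments comes from BIRCH [18].
- Lemma 3.1 uses Meyerson's regions [15], cut by radius as in [7]. Its potential function combines the separate cost and facility-count tail bounds of [4, Theorem 3.1]. Martingale analyses of Meyerson's rule also appear in [8].
- Lemma 3.2 is the standard two-level argument of Guha et al. [11].
- Lemma 3.3 is a variant of the nearest-neighbor pruning in [4, Theorem 3.3], with the parity trick of [5].
- For Lemma 4.1, it was shown in [16] that cheap clusterings of separable data nearly coincide with the optimal one. Bounding the shift of a mean by the number of misplaced points is familiar from [1, 12].

### 1.4 Definitions

The stream is a multiset $X$ of $n$ points in a fixed order. As in [4], $n$ is known and arithmetic has unit cost. Write $\delta(x,y)=\|x-y\|^2$, so that
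$$\delta(x,w)\le 2\delta(x,y)+2\delta(y,w).$$
Let $\delta(x,S)=\min_{s\in S}\delta(x,s)$, with $\delta(x,\emptyset)=\infty$. The *service cost* of $S$ is $\sum_{x\in X}\delta(x,S)$. Let $OPT_j$ be its minimum over $|S|\le j$, put $OPT=OPT_k$, and fix a set $C^*$ attaining $OPT$. Thus $X$ is $\sigma$-separable when $OPT\le\sigma^2\,OPT_{k-1}$.

A *block* is a nonempty $B\subseteq X$. Its center of mass is $\mu_B$, and $\mathrm{cost}(B)=\sum_{x\in B}\delta(x,\mu_B)$. Expanding the square gives the following identity.

**Fact 1.1.** *For every $y\in\mathbb{R}^d$, $\ \sum_{x\in B}\delta(x,y)=\mathrm{cost}(B)+|B|\,\delta(\mu_B,y)$.*

A block is stored as the triple $(|B|,\ \sum_{x\in B}x,\ \sum_{x\in B}\|x\|^2)$. This determines $\mu_B$ and $\mathrm{cost}(B)$, and merging blocks adds their triples.

**Definition 1.1.** For a family $\mathcal P$ of disjoint blocks, let
$$\mathrm{cost}(\mathcal P)=\sum_{B\in\mathcal P}\mathrm{cost}(B),\qquad F(S)=\sum_{B\in\mathcal P}|B|\,\delta(\mu_B,S).$$
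To *regroup $\mathcal P$ around $S$*, assign each block $B$ to a point of $S$ nearest to $\mu_B$, and merge the blocks assigned to the same point.

## 2 The Streaming Algorithm

Set $R=k(1+\lfloor\log_2 n\rfloor)$ and $m=50R$. Algorithm 1 uses two deterministic subroutines. Both see only the points $\mu_B$ and their weights $|B|$.

- **Halve** selects about half of these points. It is constructed in Lemma 3.3.
- **Offline** is any polynomial-time constant approximation for weighted $k$-means, such as [13]. It returns $S$ with $|S|\le k$ and $F(S)\le\rho\min_{|C|\le k}F(C)$, for a constant $\rho\ge1$.

**Algorithm 1** One-pass $k$-means.

```
 1: P ← ∅
 2: while unread points remain do                      (one phase)
 3:     L ← cost(P);  f ← L/m;  K ← ∅;  z ← 0
 4:     while unread points remain and z < m do
 5:         x ← next point
 6:         p ← 1 if δ(x,K) ≥ f, and p ← δ(x,K)/f otherwise
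 7:         with probability p:
                add x to K;  add the block {x} to P;  z ← z + 1
 8:         otherwise:
                add x to the block of its nearest point in K;  z ← z + p
 9:     regroup P around Halve(P)
10: regroup P around Offline(P)
11: return the centers of mass of the blocks of P
```

We call the points of $K$ the *facilities* of the phase. When $L=0$, as in the first phase, line 6 makes every point a facility.

**Theorem 2.1.** *Algorithm 1 makes one pass, stores $O(k\log n)$ points, and takes $O(nkd\log n)$ time, plus one call to Offline on $O(k\log n)$ weighted points. If $X$ is $\sigma$-separable, the output has service cost at most $(1+O(\sigma^2))\,OPT$, both in expectation and with probability at least $1-1/n$. The constant in $O(\sigma^2)$ depends only on $\rho$.*

The time analysis in [4] likewise leaves out the offline call. Appendix B shows that this call can also be made in $O(nkd\log n)$ time.

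## 3 A Constant-Factor Partition

### 3.1 Online Facility Location with a Generous Budget

Call a phase *heavy* if it begins with $L\ge T$, where $T=60\,OPT$.

**Lemma 3.1.** *Suppose $OPT>0$. Conditioned on everything before it, a heavy phase ends with $z\ge m$ with probability at most $q=e^{-8R}$.*

*Proof.* Let $u_x=\max\{\delta(x,C^*),\,OPT/n\}$. Then $OPT/n\le u_x\le OPT$ and $\sum_{x\in X}u_x\le2\,OPT$. Divide $X$ into at most $R$ *regions*, according to the nearest center in $C^*$ and the value of $\lfloor\log_2(nu_x/OPT)\rfloor$. Two points $x,y$ of one region satisfy $\delta(x,y)\le2u_x+2u_y\le6u_x$.

Let $r$ be the current number of regions containing no facility, and consider
$$Z=(3/2)^z\,3^r.$$
Initially $Z\le3^R$. We bound the expected factor by which $Z$ changes when $x$ is read. Line 8 contributes
$$(1-p)(3/2)^p\le(1-p)(1+p/2)\le1-p/2$$
to this expectation. For line 7 there are two cases.

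- If the region of $x$ has no facility, line 7 multiplies $Z$ by $1/2$. The expected factor is at most $p/2+(1-p/2)=1$.
- If it has a facility, then $p\le6u_x/f$, and line 7 multiplies $Z$ by $3/2$. The expected factor is at most $1+p\le e^{6u_x/f}$.

Freeze $Z$ when the phase ends. The bound $e^{6u_x/f}$ then holds for every remaining point $x$ of the stream, whatever the earlier coins were. Hence at the end of the phase
$$\mathbb E[Z]\le3^Re^{12\,OPT/f}\le3^Re^{m/5}.$$
Since $\ln(3/2)>2/5$ and $m=50R$, Markov's inequality gives
$$\Pr[z\ge m]\le(2/3)^m\,\mathbb E[Z]\le3^Re^{-m/5}\le e^{-8R}.\qquad∎$$

### 3.2 Merging Blocks

**Lemma 3.2.** *Regrouping $\mathcal P$ around $S$ leaves at most $|S|$ blocks, of total cost at most $\mathrm{cost}(\mathcal P)+F(S)$. Moreover, $F(C^*)\le2\,\mathrm{cost}(\mathcal P)+2\,OPT$.*

*Proof.* By Fact 1.1, serving each block from its assigned point of $S$ costs $\mathrm{cost}(\mathcal P)+F(S)$, and serving each merged block from its own center of mass costs no more. For the second claim, sum $\delta(\mu_B,C^*)\le2\delta(\mu_B,x)+2\delta(x,C^*)$ over all $B\in\mathcal P$ and $x\in B$. ∎

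**Lemma 3.3 (Halve).** *Given $N$ blocks, we can select a set $S$ of at most $(N+k)/2$ of their centers of mass with $F(S)\le4F(C^*)$. This takes $O(N^2d)$ time and $O(N)$ extra space.*

*Proof.* If $N\le k$, select all of them. Otherwise, order the blocks so that $|B_1|\ge\dots\ge|B_N|$, and write $\mu_i=\mu_{B_i}$. The *parent* of an index $i>1$ is an index $j<i$ minimizing $\delta(\mu_i,\mu_j)$, and the *price* of $i$ is $|B_i|\,\delta(\mu_i,\mu_j)$. Index $1$ has infinite price.

Make the $k$ most expensive indices roots, and link every other index to its parent. This gives a forest. Split the non-roots into two classes by the parity of their depth, discard the larger class, and let $S$ consist of the remaining centers. Then $|S|\le(N+k)/2$. The parent of a discarded index is never discarded, so $F(S)$ is at most the sum of the $N-k$ smallest prices.

To bound this sum, color each $i$ by the center of $C^*$ nearest to $\mu_i$. If $i$ is not the first index of its color, let $j$ be the previous index of that color. Since $|B_i|\le|B_j|$, the price of $i$ is at most
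$$|B_i|\,\delta(\mu_i,\mu_j)\le2|B_i|\,\delta(\mu_i,C^*)+2|B_j|\,\delta(\mu_j,C^*).$$
This covers at least $N-k$ indices $i$. Each index occurs at most once as $i$ and at most once as $j$, so these prices sum to at most $4F(C^*)$. ∎

### 3.3 Analysis of the Phases

Let $W$ be the cost of the partition produced by line 10.

**Theorem 3.1.** *We have $W=O(OPT)$ with probability at least $1-1/n$, and $\mathbb E[W^2]=O(OPT^2)$.*

*Proof.* Every phase ends with $z<m+1\le2m$. A point handled by line 8 has squared distance $pf$ from its facility. By Fact 1.1, the blocks created in the phase therefore cost at most $fz\le2L$ in total, and $\mathrm{cost}(\mathcal P)\le3L$ before line 9. By Lemmas 3.2 and 3.3, after line 9 we have
$$\mathrm{cost}(\mathcal P)\le3L+4(6L+2\,OPT)\le28\max\{L,T\}.\tag{1}$$

Let $J$ be the number of heavy phases. By (1), a phase that is not heavy ends with cost at most $28T$, and a heavy phase multiplies the cost by at most $28$. So the cost before line 10 is at most $28^{J+1}T$. Lemma 3.2 now gives
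$$W\le(1+2\rho)\,28^{J+1}T+2\rho\,OPT\le4\rho\cdot28^{J+1}T.$$

If $OPT=0$, then $W=0$. Otherwise, note that every phase but the last ends with $z\ge m$. For $J>j$ to occur, each of the first $j$ heavy phases must end this way, so $\Pr[J>j]\le q^j$ by Lemma 3.1. Since $q\le1/n$, we have $J\le1$ with probability at least $1-1/n$. Since $28^2q\le784e^{-8}<1/2$, we also have $\mathbb E[28^{2J}]=O(1)$. ∎

## 4 From a Constant to Nearly One

The cost of a partition charges each point to the center of its own block. The service cost lets each point use the nearest center instead. On separable data, this removes almost all of the excess over $OPT$.

**Lemma 4.1.** *Let $k\ge2$ and $\Gamma=OPT_{k-1}>0$. If a partition of $X$ into at most $k$ blocks has cost $W$, then its set $S$ of centers of mass has service cost at most $OPT+65W^2/\Gamma$.*

*Proof.* The service cost of $S$ lies between $OPT$ and $W$. This proves the lemma if $\Gamma\le65W$, so assume $\Gamma>65W$.

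An optimal partition then has exactly $k$ blocks $C_1,\dots,C_k$. Let $n_i=|C_i|$ and $c_i=\mu_{C_i}$, and let $s_i$ be a point of $S$ nearest to $c_i$. By Fact 1.1, serving each $C_i$ from $s_i$ costs $OPT+D$, where
$$D=\sum_in_i\,\delta(c_i,s_i).$$
It remains to bound $D$. Let $c(x)$ and $s(x)$ be the centers of mass of the blocks containing $x$ in the optimal and the given partition, respectively. A first bound is
$$D\le\sum_{x\in X}\delta(c(x),s(x))\le2\,OPT+2W\le4W.\tag{2}$$

*The centers pair up.* For $i\ne j$, dropping $c_i$ and serving $C_i$ from $c_j$ uses $k-1$ centers and costs $OPT+n_i\delta(c_i,c_j)$. Hence
$$n_i\,\delta(c_i,c_j)\ge\Gamma-OPT>\tfrac{64}{65}\Gamma>64W.\tag{3}$$
By (2) and (3), $\|c_i-s_i\|<\frac14\|c_i-c_j\|$. The same bound holds for $\|c_j-s_j\|$, so
$$\|c_i-s_j\|>\tfrac34\|c_i-c_j\|\qquad\text{for all }i\ne j.\tag{4}$$
In particular, the $s_i$ are distinct. We may therefore name the given blocks $B_1,\dots,B_k$ so that $s_i=\mu_{B_i}$.

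*Few points are misplaced.* Let $M_i$ be the symmetric difference of $C_i$ and $B_i$. For $x\in M_i$, the pair $(c(x),s(x))$ is $(c_i,s_j)$ or $(c_j,s_i)$ for some $j\ne i$. In both cases (4) and (3) give
$$\delta(c(x),s(x))\ge\tfrac9{16}\,\delta(c_i,c_j)\ge\frac{\Gamma}{2n_i}.$$
Comparing with (2), we get $|M_i|\le8n_iW/\Gamma$.

*The centers of mass barely move.* Since $\sum_{x\in B_i}(x-s_i)=0$,
$$n_i(c_i-s_i)=\sum_{x\in C_i\setminus B_i}(x-s_i)-\sum_{x\in B_i\setminus C_i}(x-s_i).$$
By Cauchy–Schwarz,
$$n_i\,\delta(c_i,s_i)\le\frac{|M_i|}{n_i}\sum_{x\in M_i}\delta(x,s_i)\le\frac{8W}{\Gamma}\Big(\sum_{x\in C_i}\delta(x,s_i)+\mathrm{cost}(B_i)\Big).$$
Summing over $i$ and using (2) gives
$$D\le\frac{8W}{\Gamma}\,(OPT+D+W)\le\frac{48W^2}{\Gamma}.\qquad∎$$

**Proof of Theorem 2.1.**

*Approximation.* If $k=1$, the output is $\mu_X$, which is optimal. If $OPT=0$, then $W=0$ and the output is again optimal. Otherwise $OPT_{k-1}\ge OPT/\sigma^2>0$, and Lemma 4.1 bounds the service cost by
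$$\Big(1+65\,\sigma^2\,\frac{W^2}{OPT^2}\Big)\,OPT.$$
Both guarantees now follow from Theorem 3.1.

*Space.* A phase creates at most $m$ facilities. If it begins with at most $m+k$ blocks, it reaches line 9 with at most $2m+k$, and Lemma 3.3 brings the number back to at most $m+k$. So $O(m)$ points are stored at all times.

*Time.* Reading a point takes $O(md)$ time. The rest of a phase takes $O(N^2d)$ time, where $N\le\min\{n,2m+k\}$ is the number of blocks on reaching line 9. Each point adds at most $1$ to $z$, so every phase but the last reads at least $m$ points. These phases thus cost $O(md)$ per point, and the last phase costs $O(nmd)$. The total is $O(nmd)=O(nkd\log n)$. ∎

## A General Service Costs

Neither appendix is needed for Theorem 2.1. This one shows that Section 3 also yields the constant approximation for general service costs in [4, Theorems 3.2 and 3.3].

Let $\delta$ be symmetric and nonnegative, with $\delta(x,x)=0$ and $\delta(x,w)\le\alpha(\delta(x,y)+\delta(y,w))$ for a constant $\alpha\ge1$. Let Offline be a $\rho$-approximation for this cost.

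Each block now stores its size and a *representative* $\mu_B$, initially its facility. In place of $\mathrm{cost}(\mathcal P)$ we keep a counter $U$, initially $0$. Line 8 adds $\delta(x,K)$ to $U$. Regrouping around $S$ makes the points of $S$ the representatives and replaces $U$ by $\alpha(U+F(S))$. These updates preserve the inequality
$$U\ge\sum_{B\in\mathcal P}\sum_{x\in B}\delta(x,\mu_B).$$
Line 11 returns the representatives.

With $\alpha$ in place of $2$, the proofs of Lemmas 3.2 and 3.3 give $F(C^*)\le\alpha(U+OPT)$ and $F(S)\le2\alpha F(C^*)$. In Lemma 3.1, the bound $6u_x$ becomes $3\alpha u_x$, so the lemma holds with $T=30\alpha\,OPT$. Inequality (1) becomes
$$U\le\alpha\big(3L+2\alpha^2(3L+OPT)\big)\le10\alpha^3\max\{L,T\}.$$
As in Theorem 3.1, with probability at least $1-1/n$ we reach line 10 with $U\le(10\alpha^3)^2T$. The output then has service cost at most $\alpha U+\rho\alpha^2(U+OPT)=O(OPT)$. The pass stores $O(k\log n)$ points and makes $O(nk\log n)$ operations and evaluations of $\delta$.

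## B The Time of the Offline Call

We use the following result of Mettu and Plaxton [13] (see also [14, Sections 1.1 and 4]). Consider $N$ weighted points in a metric space whose largest and smallest nonzero distances have ratio $\Lambda$. In $O(N^2+N\log\Lambda)$ time, one can deterministically choose $k$ of the points so that the weighted sum of squared distances to them is within an absolute constant $\rho_0$ of the best such choice.

A standard truncation removes the dependence on $\Lambda$. Our weights are positive integers with sum $n$. Merge coincident points, and assume that more than $k$ remain, since otherwise we return them all. Let $F^*$ be the least cost of choosing $k$ of the points. By Fact 1.1, moving the center of mass of a cluster to the nearest point of that cluster at most doubles its cost, so $F^*\le2\min_{|C|\le k}F(C)$.

Farthest-first traversal [10] takes $O(Nkd)$ time. It finds $g>0$ such that some $k$ of the points cover all the points within distance $g$, while some $k+1$ are pairwise at distance at least $g$. Two of the latter share a center in any solution, so $F^*\ge g^2/2$.

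Clamp every nonzero distance to the interval $[g/\sqrt n,\,H]$, where $H=2g\sqrt{\rho_0n}$. The result is a metric with $\Lambda=O(n)$. Its optimum is at most $ng^2$, and also at most $F^*+g^2\le3F^*$.

Run the algorithm of [13] on this metric. Its solution has clamped cost at most $\rho_0ng^2<H^2$, so it uses no distance that was shortened. Its true cost is therefore at most its clamped cost, which is at most $3\rho_0F^*$.

This implements Offline with $\rho=6\rho_0$, using tables of scalars but no further points of $\mathbb R^d$. Since $N\le\min\{n,m+k\}$, the time is $O(N^2d+N\log n)=O(nkd\log n)$.
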